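# CUT SELECTION RULES WITH POLYNOMIAL ITERATION BOUNDS FOR MONOTONE SEMI-INFINITE VARIATIONAL INEQUALITY PROBLEMS WITH LIPSCHITZ CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The regularized outer approximation method solves a semi-infinite variational inequality problem (SIVIP) by repeatedly adding violated constraints to a finite relaxation. We show that the choice of these constraints makes the difference between polynomial and exponential iteration counts. Consider a solvable monotone SIVIP with $n$ variables, an index set in $\mathbb R^m$, a Slater point, and a constraint function whose Lipschitz constants on balls grow polynomially with the radius. Let the relaxations be solved to a polynomially small tolerance. If one violated index is drawn per iteration, with a bias toward indices that have often been violated, then accuracy TOL is reached after $O(n^2m\log^2(1/\mathrm{TOL}))$ iterations in expectation. On an interval, with constraints that are piecewise polynomial of degree $d$ in the index, the classical rule of adding all violated local maximizers needs $O(nd^2\log(1/\mathrm{TOL}))$ iterations. Neither bound requires uniqueness or nondegeneracy of solutions. In contrast, adding the most violated index can take $2^{n/2-1}$ iterations on an interval, and every rule that adds only local maximizers can take as many on a square. The bounds count subproblems and do not include the cost of finding the indices.

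**Key words:** *semi-infinite variational inequality problem, outer approximation method, iteration complexity, cut selection*

**Mathematics Subject Classification:** *65K15, 90C33, 90C34, 90C60*

## 1 Introduction

Given a closed convex set $S\subseteq\mathbb R^n$ and a continuous mapping $F:\mathbb R^n\to\mathbb R^n$, the variational inequality problem $\mathrm{VI}(S,F)$ asks for a point $x^*\in S$ with
$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in S .$$
We study the semi-infinite case (SIVIP), written $\mathrm{SIVI}(S,F)$, in which
$$S=\{x\in\mathbb R^n\mid h(x)\le0\},\qquad h(x)=\max_{t\in T}g(x,t). \tag{1.1}$$
Here $T$ is a nonempty compact set, scaled to lie in $[0,1]^m$, and $g$ is continuous and convex in $x$.

An outer approximation method solves the problem with finitely many of the constraints, adds constraints violated by the solution, and repeats. The added constraints are called cuts. Burachik, Lopes and Svaiter [4] combined this scheme with Tikhonov regularization, and Fang, Wu and Birbil [7] allowed inexact subproblem solutions. Kono and Fukushima [14] did both, measuring inexactness by the regularized gap function [9]. Assuming monotonicity, solvability and Slater's condition, they proved that the iterates are bounded and accumulate only at solutions. Their inner loop terminates by a compactness argument, and they name the growth of its subproblems as a drawback of the method.

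Quantitative results are available mainly for semi-infinite programming, where one usually adds a global maximizer of $g(x,\cdot)$ or all of its violated local maximizers [11]. Oustry and Cerulli [17] proved a sublinear rate for strongly convex objectives. Flinth, de Gournay and Weiss [8] proved eventual linear convergence of the second rule for total variation minimization, under nondegeneracy conditions. In general, Kelley's cutting plane method can be exponentially slow [16, Section 3.3]. For variational inequalities, complexity bounds are known for algorithms of other types, such as the ellipsoid method [15] and the sublinearly convergent first-order methods of Thilakasiri and Boob [18].

We show that the outer approximation iteration itself needs only polynomially many steps when its cuts are well chosen. We keep the subproblems of [14], solve them more accurately, and admit cuts whose violation is below the stopping tolerance. Under the three assumptions of [14] and a Lipschitz condition on $g$ (Assumption 4.1), we obtain the following bounds on the number of subproblems. Apart from a growth exponent, all further data enter only through the logarithm.

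- For any $T$, a randomized rule with one cut per iteration needs $O(n^2m\log^2(1/\mathrm{TOL}))$ subproblems in expectation. The factor $n^2$ is unavoidable for one-cut rules that know the unused constraints only through the sets of violated indices.
- For $T=[0,1]$, adding the midpoints of the intervals of violation needs $O(n\log(1/\mathrm{TOL}))$ subproblems. The same holds for the classical rule of adding all violated local maximizers, if $g(x,\cdot)$ is piecewise polynomial of fixed degree and the knots are imposed initially. This order is attained by the inner loop.

We also give examples, with affine $F$ and coefficients of polynomial length, in which one inner loop takes $2^{n/2-1}$ iterations. This happens on an interval if only global maximizers are added, and on a square if only local maximizers are added.

The closest earlier idea is that of Clarkson [5], who uses the fact that an infeasible solution of a relaxation violates a constraint of the optimal basis. His reweighting algorithm, as extended in [10], can be applied to a strongly monotone problem on a grid of $N$ indices. It solves $O(n\log N)$ subproblems exactly, each on a fresh sample of order $n^2$ constraints, and so draws order $n^3\log N$ constraints in all. We prove a robust form of Clarkson's observation and use it to treat cut selection as an online hitting set problem. The weights in our randomized rule are in the spirit of [5] and of the online set cover algorithm of Alon *et al.* [1]. Logarithmic bounds for hitting intervals online appear in Even and Smorodinsky [6], and midpoints of intervals of violation were used by Boyd and Balakrishnan [3] to compute the $L_\infty$-norm. To our knowledge, the resulting bounds for the outer approximation iteration are new even for linear semi-infinite programs.

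Section 2 collects notation and known facts. Section 3 introduces the rules and analyzes them for strongly monotone mappings, and Section 4 treats monotone mappings. Section 5 contains the lower bounds, and Section 6 some closing remarks.

## 2 Preliminaries

The mapping $F$ is *strongly monotone* with modulus $\mu>0$ if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, and *monotone* if this holds with $\mu=0$. In the first case, the variational inequality on any nonempty closed convex set has exactly one solution. In the second case, its solution set is closed and convex.

For $U\subseteq T$, let $S(U)=\{x\mid g(x,t)\le0\text{ for all }t\in U\}\supseteq S$. The regularized gap function of $\mathrm{VI}(S(U),F)$ with parameter $\alpha>0$ is
$$f_\alpha(x;F,U)=\sup_{y\in S(U)}\Big\{\langle F(x),x-y\rangle-\frac\alpha2\|y-x\|^2\Big\}.$$
On $S(U)$ it is nonnegative and vanishes exactly at the solutions [9, Theorem 3.1].

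We use the multiplier rule in the following standard form.

**Proposition 2.1.** *Suppose that $h(w)<0$ for some $w$, and let $x^*$ solve $\mathrm{SIVI}(S,F)$. Then there are $p\le n$ indices $t_1^*,\dots,t_p^*\in T$ and numbers $\lambda_i>0$ such that*
$$\langle F(x^*),x-x^*\rangle+\sum_{i=1}^p\lambda_i\,g(x,t_i^*)\ge0\quad\text{for all }x\in\mathbb R^n. \tag{2.1}$$

*Proof.* If $F(x^*)=0$, take $p=0$. Otherwise $h(x^*)=0$. The normal cone of $S$ at $x^*$ is then generated by $\partial h(x^*)$, which is the convex hull of the sets $\partial_xg(x^*,t)$ with $g(x^*,t)=0$ [12, Theorems VI.1.3.5 and VI.4.4.2]. By Carathéodory's theorem for cones, $-F(x^*)=\sum_{i=1}^p\lambda_iv_i$ with $p\le n$, $v_i\in\partial_xg(x^*,t_i^*)$ and $g(x^*,t_i^*)=0$. Now use $g(x,t_i^*)\ge\langle v_i,x-x^*\rangle$. ∎

Two classical inequalities are also needed. Ville's inequality states that a nonnegative supermartingale with initial value $1$ ever exceeds $c>0$ with probability at most $1/c$. Markov's inequality [2, Section 5.1] states that a polynomial $P$ of degree at most $d$ satisfies $\max_J|P'|\le 2d^2|J|^{-1}\max_J|P|$ on every compact interval $J$.

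## 3 Complexity for the Strongly Monotone SIVIP

The following assumption is in force throughout this section.

**Assumption 3.1.**

(i) $F$ is strongly monotone with modulus $\mu>0$.

(ii) A point $w$ and a number $\phi\in(0,1]$ satisfy $h(w)\le-\phi$.

(iii) Let $B$ be the closed ball with center $w$ and radius $R=1+2\|F(w)\|/\mu$. There is $L\ge1$ such that
$$|g(x,t)-g(x',t')|\le L(\|x-x'\|+\|t-t'\|_\infty)\quad\text{for all }x,x'\in B,\ t,t'\in T. \tag{3.1}$$

**Algorithm 1.**

**Step 0.** Choose $\sigma\in(0,1]$, a number $\kappa\ge\max\{5,\,LR/(\phi\sigma)\}$ and a finite set $T^1\subseteq T$. Put $\delta=\mu/(4\kappa^2)$ and $r:=1$.

**Step 1.** Compute $x^r\in S(T^r)$ with $f_\mu(x^r;F,T^r)\le\delta$.

**Step 2.** If $h(x^r)\le\sigma$, return $x^r$ and $T^r$.

**Step 3.** Let $V^r=\{t\in T\mid g(x^r,t)>\kappa^{-2}\}$. Form $T^{r+1}$ by adding to $T^r$ the indices given by one of the rules below. Put $r:=r+1$ and go to Step 1.

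Write $N(t)=\{t'\in T\mid\|t'-t\|_\infty\le\kappa^{-3}\}$. The first rule uses a Borel probability measure $\pi$ on $T$ such that
$$\pi(N(t))\ge\kappa^{-4m}\quad\text{for all }t\in T. \tag{3.2}$$
For $T=[0,1]^m$, Lebesgue measure will do. In general, divide $[0,1]^m$ into $\lceil\kappa^3\rceil^m$ equal cubes, pick one point of $T$ in each cube that meets $T$, and take the uniform distribution on these points.

**Rule R (random index).** Fix an integer $s$ with $1\le s\le16n\ln\kappa$, and put $\eta=s/(16n\ln\kappa)$. Let $c_r(t)$ be the number of $j<r$ with $t\in V^j$. Add $s$ independent samples from the distribution on $V^r$ whose density with respect to $\pi$ is proportional to $(1+\eta)^{c_r(t)}$.

The other two rules are for $T=[0,1]$. A *violation interval* is a connected component of $\{t\in T\mid g(x^r,t)>0\}$.

**Rule M (midpoints).** Add the midpoint of every violation interval that meets $V^r$.

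**Rule L (local maximizers).** Add all local maximizers of $g(x^r,\cdot)$ that lie in $V^r$. For this rule we assume that there are finitely many knots, including $0$ and $1$ and all belonging to $T^1$, between which every $g(x,\cdot)$ is a polynomial of degree at most $d$, where $d\ge2$.

We make three comments. First, Step 1 may return any point that meets its criterion, chosen in any measurable way from the history of the run. Second, the bounds below depend on $\kappa$ only through $\ln\kappa$, so a crude overestimate suffices. Third, Rule M adds finitely many indices by uniform continuity, and Rule L adds at most $d/2$ per polynomial piece. Both rules cover problems with several ordinary or univariate semi-infinite constraints. One places these side by side in $[0,1]$ and interpolates linearly in $t$ across the gaps, which does not change $S$.

The analysis rests on the following fact: every set $V^r$ contains one of at most $n$ neighborhoods that do not depend on the run.

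**Proposition 3.2.** *Let $x^*$ be the solution of $\mathrm{SIVI}(S,F)$, and let $t_i^*$ and $\lambda_i$ be as in Proposition 2.1. Every iterate satisfies $x^r\in B$ and*
$$\frac\mu2\|x^r-x^*\|^2\le\delta+\sum_{i=1}^p\lambda_i\,g(x^r,t_i^*). \tag{3.3}$$
*If $h(x^r)>\sigma$, then $N(t_i^*)\subseteq V^r$ for some $i\le p$.*

*Proof.* Write $x=x^r$. Since $S\subseteq S(T^r)$, Step 1 and strong monotonicity give
$$\langle F(y),x-y\rangle+\frac\mu2\|x-y\|^2\le\delta\quad\text{for all }y\in S. \tag{3.4}$$
With $y=w$ and $\delta\le\mu/2$, we get $\|x-w\|^2\le1+(R-1)\|x-w\|$, so $x\in B$. The point $x^*$ also satisfies (3.4), so $x^*\in B$. Taking $y=x^*$ in (3.4) and using (2.1) proves (3.3).

Evaluating (2.1) at $w$, we obtain
$$\phi\sum_i\lambda_i\le\langle F(x^*),w-x^*\rangle\le\|F(w)\|\,\|w-x^*\|-\mu\|w-x^*\|^2 . \tag{3.5}$$
The right-hand side is at most $\|F(w)\|^2/(4\mu)\le\mu R^2/16$.

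Suppose $h(x)>\sigma$. Since $h(x^*)\le0$, (3.1) gives $\|x-x^*\|>\sigma/L$. Moreover, $\kappa\ge L/\sigma$ gives $\delta\le\mu\sigma^2/(4L^2)$. Hence (3.3) yields $\sum_i\lambda_ig(x,t_i^*)>\mu\sigma^2/(4L^2)$. In particular $p\ge1$, and for some $i$
$$g(x,t_i^*)>\frac{4\phi\sigma^2}{L^2R^2}\ge4\kappa^{-2}.$$
As $L\le\kappa$, it follows that $g(x,t)>3\kappa^{-2}$ for all $t\in N(t_i^*)$. ∎

The indices $t_i^*$ are unknown to the algorithm, and $V^r$ may be much larger than $N(t_i^*)$. Rule R nevertheless makes steady progress. Each iteration increases the weight of one of these neighborhoods, while a set of violated indices that has escaped all samples is unlikely to have gained much weight.

**Theorem 3.3.** *Algorithm 1 with Rule R always terminates. The number of subproblems that it solves is at most*
$$\frac{176\,n^2m(\ln\kappa)^2}{s},$$
*both in expectation and with probability at least $1-\kappa^{-4n}$.*

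*Proof.* Let $\pi_r$ be the measure with density $(1+\eta)^{c_r}$ with respect to $\pi$, and put $M_r=\pi_r(V^r)$. Whenever Step 3 is reached, $M_r>0$ by Proposition 3.2 and (3.2), so the rule is well defined.

We first cover the possible sets $V^r$ by a fixed finite family. Put $\tau=\kappa^{-2}$. The usual volume argument gives a set $X\subset B$ that contains a point within distance $\tau/(2L)$ of each point of $B$, with
$$|X|\le(1+4LR/\tau)^n\le(5\kappa^3)^n\le\kappa^{4n}.$$
For $z\in X$, let $W_z=\{t\in T\mid g(z,t)>\tau/2\}$. Let $z(r)\in X$ be within $\tau/(2L)$ of $x^r$. From (3.1) and $x^r\in S(T^r)$ we obtain
$$V^r\subseteq W_{z(r)},\qquad W_{z(r)}\cap T^r=\emptyset. \tag{3.6}$$
Since $T^{r+1}$ meets $W_{z(r)}$, the points $z(r)$ are distinct. Thus at most $\kappa^{4n}$ subproblems are solved in any run.

Fix $z\in X$, and let $q_j(z)=\pi_j(W_z\cap V^j)/M_j$. Given the history up to and including $x^j$, all samples of iteration $j$ miss $W_z$ with probability $(1-q_j(z))^s\le e^{-sq_j(z)}$. Define $Z_r=\exp\big(s\sum_{j\le r}q_j(z)\big)$ if all samples of the first $r$ iterations miss $W_z$, and $Z_r=0$ otherwise. Keep $Z_r$ constant after termination. Then $Z_r$ is a nonnegative supermartingale with $Z_0=1$.

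By Ville's inequality and a union bound over $X$, none of these supermartingales exceeds $\kappa^{8n}$ on an event $E$ of probability at least $1-\kappa^{-4n}$. On $E$, the second relation in (3.6) gives
$$\sum_{j<r}q_j(z(r))\le\frac{8n\ln\kappa}{s}=\frac1{2\eta}\quad\text{for every iteration }r. \tag{3.7}$$

We claim that $M_r\le2$ for all $r$ on $E$. Suppose that $M_j\le2$ for all $j<r$, and put $z=z(r)$. Since $\pi_{j+1}(W_z)=\pi_j(W_z)+\eta\,\pi_j(W_z\cap V^j)$, relations (3.6) and (3.7) yield
$$M_r\le\pi_r(W_z)=\pi(W_z)+\eta\sum_{j<r}q_j(z)M_j\le1+\eta\cdot\frac1{2\eta}\cdot2=2 .$$
The claim follows by induction.

Suppose that $N(t_i^*)\subseteq V^r$ in exactly $n_i\ge1$ executions of Step 3. At the last of them, (3.2) and the claim give
$$\kappa^{-4m}(1+\eta)^{n_i-1}\le\pi_r(N(t_i^*))\le M_r\le2 .$$
Using $\ln(1+\eta)\ge\eta/2$ and $\ln2\le\frac12\ln\kappa$, we get $n_i\le1+9m\ln\kappa/\eta$. By Proposition 3.2, every execution of Step 3 is counted by some $n_i$. Hence at most $1+n+9nm\ln\kappa/\eta$ subproblems are solved on $E$.

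The complement of $E$ contributes at most $\kappa^{4n}\kappa^{-4n}=1$ to the expectation. Finally, $n+2\le2nm\ln\kappa/\eta$, and $11nm\ln\kappa/\eta$ is the stated bound. ∎

With $s=1$, the algorithm adds one cut per iteration. With the largest admissible $s$, it adds the same order of cuts in $O(nm\ln\kappa)$ iterations.

On an interval, no weights or sampling are needed. For $\gamma\in(0,\frac12]$, call a point of an interval $J$ *$\gamma$-central* if its distance from both ends of $J$ is at least $\gamma|J|$.

**Lemma 3.4.** *Let $t^*\in[0,1]$ and $\rho\in(0,1)$. Let $J_1,\dots,J_K$ be subintervals of $[0,1]$, each containing $[t^*-\rho,t^*+\rho]\cap[0,1]$. Suppose that each $J_k$ has a $\gamma$-central point $t_k$ that belongs to no later interval. Then $K\le1+(2/\gamma)\ln(1/\rho)$.*

*Proof.* The points $t_1,\dots,t_{K-1}$ are at distance more than $\rho$ from $t^*$. Let $D_k^-$ and $D_k^+$ be the distances from $t^*$ to the nearest of $t_1,\dots,t_{k-1}$ on its left and on its right, with value $1$ if there is no such point. Both are nonincreasing in $k$ and exceed $\rho$. The ends $a<b$ of $J_k$ satisfy $t^*-D_k^-\le a\le t^*\le b\le t^*+D_k^+$.

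If $k<K$ and $t_k>t^*$, then
$$D_{k+1}^+\le t_k-t^*\le b-\gamma(b-a)-t^*\le(1-\gamma)(b-t^*)\le(1-\gamma)D_k^+ .$$
The case $t_k<t^*$ is symmetric. Therefore $\rho^2\le D_K^-D_K^+\le e^{-\gamma(K-1)}$. ∎

**Theorem 3.5.** *Let $T=[0,1]$. Algorithm 1 solves at most $14\,n\ln\kappa$ subproblems with Rule M. Under the assumption stated in Rule L, it solves at most $7\,nd^2\ln\kappa$ subproblems with that rule.*

*Proof.* We show that each rule adds a $\gamma$-central point of every violation interval $J$ that meets $V^r$. For Rule M this holds with $\gamma=\frac12$.

For Rule L, the knots belong to $T^r$, so $J$ lies within one piece. The polynomial $P=g(x^r,\cdot)$ vanishes at both ends of $J$. Its maximum $M$ on $J$ is attained at a point that the rule adds. Markov's inequality, applied to $P-M/2$, gives $|P'|\le d^2M/|J|$ on $J$. Hence this point is $\gamma$-central with $\gamma=d^{-2}$.

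By Proposition 3.2, at each execution of Step 3 some violation interval that meets $V^r$ contains some $N(t_i^*)$. Assign the iteration to one such $i$. An added index belongs to no later violation interval. Lemma 3.4 with $\rho=\kappa^{-3}$ therefore shows that at most $1+(6/\gamma)\ln\kappa$ iterations are assigned to each $i$. The number of subproblems is at most $1+n+(6n/\gamma)\ln\kappa\le(7n/\gamma)\ln\kappa$. ∎

## 4 Complexity for the Monotone SIVIP

We now replace strong monotonicity by the hypotheses of [14] and a Lipschitz condition on $g$.

**Assumption 4.1.**

(i) $F$ is monotone, and $\mathrm{SIVI}(S,F)$ has a solution.

(ii) A point $w$ and a number $\phi\in(0,1]$ satisfy $h(w)\le-\phi$.

(iii) There are $L_0\ge1$ and $\nu\ge0$ such that, for every $R\ge1$, inequality (3.1) holds on the ball with center $w$ and radius $R$ with $L=L_0R^\nu$.

Condition (iii) holds with $\nu=1$ if $g(x,t)=\langle a(t),x\rangle-b(t)$ with Lipschitz $a$ and $b$. Neither $S$ nor the solution set has to be bounded, and $F$ need not be Lipschitz.

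**Algorithm 2.**

**Step 0.** Choose $\mathrm{TOL}>0$. Put $\varepsilon_1=\phi/\big(5L_0(1+2\|F(w)\|)\big)$ and $k:=1$.

**Step 1.** Apply Algorithm 1 to $F^k(x)=F(x)+\varepsilon_k(x-w)$ with
$$\mu=\varepsilon_k,\qquad\sigma=\varepsilon_k^2,\qquad\kappa=\kappa_k:=\varepsilon_k^{-(2\nu+5)}.$$
Denote its output by $x^k$ and $U^k$.

**Step 2.** If $\theta^k:=\max\{f_1(x^k;F,U^k),\,h(x^k)\}\le\mathrm{TOL}$, stop. Otherwise put $\varepsilon_{k+1}=\varepsilon_k^2$ and $k:=k+1$, and go to Step 1.

Step 2 is the stopping test of [14] with $\alpha=1$. The cuts of earlier major iterations may be kept or discarded. In Rule R, the counts $c_r$ start from zero at each call of Algorithm 1.

**Theorem 4.2.** *Let Assumption 4.1 hold, and let $x^*$ be the solution nearest to $w$. Put*
$$\Delta=\|x^*-w\|,\quad C=3+2\Delta^2+\frac{2\|F(w)\|\Delta}{\phi},\quad\Gamma=(2\nu+5)\ln\max\Big\{\frac1{\varepsilon_1},\frac C{\mathrm{TOL}}\Big\}.$$
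*Then the following statements hold.*

(i) *With Rule R and $s=1$, Algorithm 2 terminates, and the expected total number of subproblems is at most $235\,n^2m\,\Gamma^2$.*

(ii) *If $T=[0,1]$, the total number of subproblems is at most $28\,n\Gamma$ with Rule M. Under the assumption stated in Rule L, it is at most $14\,nd^2\,\Gamma$ with that rule.*

(iii) *In each of these cases, if the stopping test in Step 2 is omitted, then $x^k\to x^*$.*

*Proof.* We first check that $\kappa_k$ is admissible. We have $\varepsilon_k\le\frac15$, $L_0/\phi\le\varepsilon_k^{-1}$ and $R=1+2\|F(w)\|/\varepsilon_k\le\varepsilon_k^{-2}$. Hence $\kappa_k\ge5$ and $L_0R^{\nu+1}/(\phi\varepsilon_k^2)\le\kappa_k$. The tolerance $\delta$ of the $k$th call is at most $\varepsilon_k^2$.

Let $\bar x^k$ solve $\mathrm{SIVI}(S,F^k)$. Monotonicity gives $\langle F(\bar x^k),x^*-\bar x^k\rangle\le\langle F(x^*),x^*-\bar x^k\rangle\le0$. It follows that $\langle\bar x^k-w,x^*-\bar x^k\rangle\ge0$, and so $\|\bar x^k-w\|\le\Delta$. By (3.5), the multipliers of $\bar x^k$ have sum at most $\Lambda:=\|F(w)\|\Delta/\phi$. Then (3.3) and $h(x^k)\le\varepsilon_k^2$ yield
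$$\|x^k-\bar x^k\|^2\le2(1+\Lambda)\varepsilon_k. \tag{4.1}$$
In particular, $1+\|x^k-w\|^2\le1+2\Delta^2+2(1+\Lambda)=C$.

For $y\in S(U^k)$ and $v=y-x^k$, Step 1 of Algorithm 1 gives
$$\langle F(x^k),x^k-y\rangle-\frac12\|v\|^2\le\delta+\varepsilon_k\langle x^k-w,v\rangle-\frac{1-\varepsilon_k}2\|v\|^2\le\varepsilon_k^2\big(1+\|x^k-w\|^2\big).$$
Thus $\theta^k\le C\varepsilon_k^2$, and the algorithm stops no later than the first $K$ with $C\varepsilon_K^2\le\mathrm{TOL}$.

If $K>1$, then $\varepsilon_K=\varepsilon_{K-1}^2>\mathrm{TOL}/C$. So $\ln\kappa_K\le\Gamma$ in every case. Since $\ln\kappa_k=2^{k-K}\ln\kappa_K$,
$$\sum_{k\le K}\ln\kappa_k\le2\Gamma,\qquad\sum_{k\le K}(\ln\kappa_k)^2\le\tfrac43\Gamma^2 .$$
Statements (i) and (ii) now follow from Theorems 3.3 and 3.5.

Every accumulation point of $\{\bar x^k\}$ solves $\mathrm{SIVI}(S,F)$ and lies within distance $\Delta$ of $w$, so it equals $x^*$. Together with (4.1), this proves (iii). ∎

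## 5 Worst-Case Examples

Unless stated otherwise, we consider one call of Algorithm 1 for $F^\varepsilon(x)=F(x)+\varepsilon(x-w)$, with exact solutions of the subproblems. We first show that the maximizer rules can be exponentially slow outside the setting of Theorem 3.5. The doubling mechanism is in the spirit of Klee and Minty [13].

**Theorem 5.1.** *Let $n=2q\ge4$, $0<\varepsilon\le32^{-q(q+1)}$ and $0<\sigma<\frac14$. In each of the following cases there are a solvable SIVIP with a Slater point $w$ and an initial set $T^1$ of $n$ indices for which at least $2^{n/2-1}$ subproblems are solved.*

(i) *$T=[0,1]$, and Step 3 adds any nonempty set of global maximizers of $g(x^r,\cdot)$.*

(ii) *$T=[0,1]^2$, and Step 3 adds any nonempty set of local maximizers of $g(x^r,\cdot)$.*

*In both cases $F$ is affine with skew-symmetric linear part, $g$ is affine in $x$, and all coefficients have $O(n^2)$ bits. The function $g(x,\cdot)$ consists of fewer than $n$ polynomial pieces, of degree at most two in* (i) *and at most three in* (ii).

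*Proof.* Write $x=(u_1,y_1,\dots,u_q,y_q)$, and put $u_0=u_{q+1}=0$. Let $\omega=32^{-q}$, $A_i=256^{i-1}$ and $\psi(u)=u/2+1/3$. Define the $i$th block of $F$ and the $i$th family of constraints by
$$F_i(x)=\omega^i\big(-2\psi(u_{i-1})+\omega u_{i+1},\ 1\big),\qquad P_i(x,\xi)=A_i(2\xi u_i-\xi^2-y_i).$$
The linear part of $F$ is skew-symmetric. Let $w=(0,1,\dots,0,1)$, so that $P_i(w,\xi)\le-1$.

In case (i), divide $[0,1]$ into $2q-1$ equal pieces. On the $(2i-1)$th piece let $g=P_i$, with $\xi$ running affinely from $0$ to $1$. On the other pieces interpolate linearly.

In case (ii), we use the rectangle $[0,1]\times[1,q]$, which can be rescaled to a square. Put $\xi_q(t)=t$ and $\xi_i(t)=\psi^{-1}(\xi_{i+1}(t))$. Since $\psi$ maps $[0,1]$ into $(0,1)$, the range of each $\xi_i$ contains $[0,1]$. Let $g(x,(t,i))=P_i(x,\xi_i(t))$, and interpolate linearly in the second coordinate $z$ between consecutive integers.

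In both cases $T^1$ consists of the indices of the constraints $P_i(x,0)\le0$ and $P_i(x,1)\le0$. The unregularized problem is solved by $y_i=u_i^2$, where $u\in[0,1]^q$ is a fixed point of $u_i=\psi(u_{i-1})-\omega u_{i+1}/2$.

We prove by induction that, until block $1$ receives a cut, the imposed values of $\xi$ in block $i$ divide $[0,1]$ into dyadic cells of length at least $32^{1-i}$. This is true initially. Assume that it holds at the current iteration.

*The solution of the subproblem.* For $i=1,\dots,q$ in turn, let $[a_i,b_i]$ be the cell of block $i$ that contains $\psi(u_{i-1})$, let $\ell_i$ be its length, and put
$$u_i=\frac{a_i+b_i}2,\qquad y_i=a_ib_i .$$
Then $P_i(x,\xi)=A_i(\xi-a_i)(b_i-\xi)$. Thus $x$ satisfies the imposed constraints, and $P_i(x,\cdot)$ attains its maximum $A_i\ell_i^2/4$ at $u_i$.

The numbers $a_i$, $b_i$ and $u_{i-1}/2$ are multiples of $8\omega$. The distance from $1/3$ to the multiples of $2^{-j}$ is $2^{-j}/3$. Hence $\psi(u_{i-1})$ is at least $8\omega/3$ away from $a_i$ and $b_i$.

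Write the $i$th block of $F^\varepsilon(x)$ as $c(-2\zeta,1)$. Since $\varepsilon\le\omega^{i+1}$, we have $c=\omega^i+\varepsilon(y_i-1)\ge\omega^i/2$ and
$$|\zeta-\psi(u_{i-1})|=\frac{|2\varepsilon(1-y_i)\psi(u_{i-1})-\omega^{i+1}u_{i+1}-\varepsilon u_i|}{2c}\le2\omega .$$
So $\zeta\in(a_i,b_i)$. The $i$th block of $-F^\varepsilon(x)$ is therefore a positive combination of the normals $(2a_i,-1)$ and $(2b_i,-1)$ of two active constraints. Hence $x$ is the unique solution of the subproblem.

*The possible cuts.* We claim that every added index corresponds to $\xi=u_i$ in some block $i$, and that
$$\ell_{i+1}\le\ell_i/16\ \text{ if }i<q,\qquad\ell_i\ge\ell_{i-1}/16\ \text{ if }i>1. \tag{5.1}$$
In case (i), $g(x,\cdot)\le0$ on the connecting pieces, and (5.1) follows by comparing the maxima $A_j\ell_j^2/4$.

In case (ii), for fixed $z$ the function $g(x,(\cdot,z))$ is a strictly concave quadratic with vertex in $(0,1)$. Suppose that $(t,z)$ is a local maximizer with $i<z<i+1$. The Hessian there is negative semidefinite and $g_{zz}=0$, so $g_{tz}=0$. Together with $g_t=0$, this gives $\xi_i(t)=u_i$ and $\xi_{i+1}(t)=u_{i+1}$. Then $u_{i+1}=\psi(u_i)$, which is impossible for dyadic rationals.

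Hence a local maximizer has $z=i$ and $\xi_i(t)=u_i$ for some $i$. Since $g$ is piecewise linear in $z$, its value $A_i\ell_i^2/4$ is at least $P_{i+1}(x,\psi(u_i))$ if $i<q$, and at least $P_{i-1}(x,\psi^{-1}(u_i))$ if $i>1$.

If the first inequality in (5.1) fails, then $\ell_{i+1}\ge\ell_i/8$. The numbers $a_{i+1}$, $b_{i+1}$ and $u_i/2$ are then multiples of $\ell_i/8$, so
$$P_{i+1}(x,\psi(u_i))\ge256A_i(\ell_i/24)^2>A_i\ell_i^2/4 .$$
If the second fails, then $\ell_{i-1}\ge32\ell_i$. Since $|\psi^{-1}(u_i)-u_{i-1}|\le\ell_i$,
$$P_{i-1}(x,\psi^{-1}(u_i))\ge A_{i-1}(\ell_{i-1}^2/4-\ell_i^2)\ge255A_{i-1}\ell_i^2>A_i\ell_i^2/4 .$$
Both are contradictions, and the claim follows.

Thus every cut bisects a current cell. For $i>1$, the two new cells have length at least $\ell_{i-1}/32\ge32^{1-i}$, which completes the induction.

*The count.* While block $1$ has no cut, $h(x)\ge\frac14>\sigma$. Only finitely many bisections are available in the other blocks, so block $1$ eventually receives a cut. Let $K_i$ be the number of intervals bisected in block $i$ up to and including that iteration. Then $K_1=1$.

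Let $I$ be such an interval in block $i<q$, with midpoint $u$. By (5.1), the two dyadic intervals of lengths $|I|/4$ and $|I|/8$ that contain $\psi(u)$ had already been bisected in block $i+1$. Assign them to $I$.

Suppose that one interval $Q$ is assigned to two different intervals $I$ and $I'$, with $|I'|\le|I|$. Their midpoints are distinct multiples of $|I'|/2$, so their images under $\psi$ are at least $|I'|/4\ge|Q|$ apart. This is impossible, because both images lie in the interior of $Q$. Hence $K_{i+1}\ge2K_i$ and $K_q\ge2^{q-1}$. Each iteration bisects at most one cell of block $q$, which proves the theorem. ∎

For $\varepsilon=32^{-q(q+1)}$ and $\sigma=\frac18$, these problems admit $\ln\kappa=O(n^2)$. Rule L then needs $O(n^3)$ subproblems in case (i), and Rule R with $s=1$ needs $O(n^6)$ in expectation in both cases.

The next two examples concern the sharpness of Theorems 3.3 and 3.5.

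**Example 1** (the factor $n^2$ in Theorem 3.3). Let $n=2q$, $x=(z_1,\dots,z_q,v_1,\dots,v_q)$ and $z_0=1$. Apply Algorithm 1 directly to $F(x)=x$, with $\sigma=\frac12$ and $T^1=\emptyset$. Let $T$ consist of $q^2$ equally spaced points of $[0,1]$, labeled $(j,l)$ with $1\le j,l\le q$. Choose $l_1,\dots,l_q$ independently and uniformly, and put
$$g(x,(j,l_j))=z_{j-1}-z_j,\qquad g(x,(j,l))=jz_{j-1}-v_l\quad(l\ne l_j).$$
The point with $z_j=j+1$ and $v_l=q^2+1$ is a Slater point, and one can take $\ln\kappa=O(\ln n)$.

The solution of each subproblem is its componentwise least nonnegative feasible point. Thus $z_j=1$ if $(1,l_1),\dots,(j,l_j)$ have all been added, and $z_j=0$ otherwise. The algorithm cannot stop before it has added all of these $q$ indices.

Until $(j,l_j)$ is added, the iterate does not depend on which of the unused indices of row $j$ it is. The same is true of the set of violated indices. Indeed, no index of row $j$ is violated if $z_{j-1}=0$, and all unused ones are violated if $z_{j-1}=1$.

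Consider any rule that sees only the iterates, the sets $V^r$ and the constraints already added. It must add at least $(q+1)/2$ indices of each row on average. For some choice of $l_1,\dots,l_q$, it therefore needs more than $n^2/8$ cuts in expectation.

**Example 2** (the order $n\ln\kappa$ in Theorem 3.5). Let $n=3q$, with blocks $(z_j,u_j,y_j)$ and constraints
$$2\xi u_j-\xi^2z_j-y_j\le0\quad(0\le\xi\le1),\qquad z_j\ge0,\qquad\textstyle\sum_jz_j\le1 .$$
Place them side by side in $[0,1]$, and let $T^1$ be the set of knots. Let $F$ be constant with blocks $c_j(\frac19,-\frac23,1)$, where $c_j=1+j/q$, and let $w$ have blocks $(\frac1{2q},0,1)$. Take $\sigma<\frac14$ and $\varepsilon=\sigma/(28q)$.

Suppose inductively that the cell $[a_j,b_j]$ of block $j$ containing $\frac13$ is dyadic, with length $\ell_j>\sqrt\sigma$. The numbers $c_j\ell_j^2$ differ pairwise by at least $\sigma/q$. Let $i$ give the largest. We claim that the subproblem is solved by the point $x$ whose $i$th block is $(1,\frac{a_i+b_i}2,a_ib_i)$ and whose other blocks vanish.

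Write the $j$th block of $F^\varepsilon(x)$ as
$$(G_1,G_2,G_3)=\beta_j(a_j^2,-2a_j,1)+\beta_j'(b_j^2,-2b_j,1)-(e_j,0,0).$$
Solving for the coefficients gives
$$\ell_j\beta_j=b_jG_3+\tfrac12G_2,\quad\ell_j\beta_j'=-a_jG_3-\tfrac12G_2,\quad e_j=-G_1-\tfrac12(a_j+b_j)G_2-a_jb_jG_3 .$$
Since $\|x-w\|_\infty\le1$, the first two quantities are at least $\ell_j/3-3\varepsilon/2>0$, and $|e_j-\frac29c_j\ell_j^2|\le3\varepsilon$. Hence $e_i>0$, and $e_i>e_j$ for $j\ne i$. The optimality conditions hold with multipliers $\beta_j,\beta_j'$ for the cuts, $e_i$ for $\sum_jz_j\le1$, and $e_i-e_j$ for $z_j\ge0$. This proves the claim.

The only violation interval is $(a_i,b_i)$ in block $i$, and $h(x)=\ell_i^2/4$. If $\ell_i^2>4\sigma$, Rules M and L both bisect it, and the induction continues. At termination $\ell_j^2\le\ell_i^2\le4\sigma$ for all $j$. Thus at least $\frac n3\log_4\frac1{4\sigma}$ subproblems are solved, while one can take $\ln\kappa=O(\ln(n/\sigma))$. For $\sigma\le n^{-2}$, this matches Theorem 3.5 with $d=2$ up to a constant factor.

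**Example 3** (the accuracy of the subproblems). The convergence theorem of [14] allows a subproblem tolerance of order $\varepsilon$. This is not enough for a bound that is polynomial in $\ln(1/\sigma)$.

Let $F=0$, $g((u,y),t)=2tu-t^2-y$ on $T=[0,1]$, $w=(0,1)$ and $T^1=\{0,1\}$. For adjacent imposed indices $a<b$, the point $x=(\frac{a+b}2,ab)$ is feasible for the subproblem. It satisfies $f_\varepsilon(x;F^\varepsilon,T^r)\le\frac\varepsilon2\|x-w\|^2\le\varepsilon$ and $h(x)=(b-a)^2/4$. With tolerance $\delta=\varepsilon$, every rule can therefore be forced to add at least $1/(2\sqrt\sigma)-1$ cuts.

## 6 Conclusion

For solvable monotone SIVIPs with a Slater point and Lipschitz constraints of polynomial growth, a suitable random choice of one violated index per iteration makes the expected number of subproblems, and hence of cuts, polynomial in $n$, $m$ and $\log(1/\mathrm{TOL})$. For piecewise polynomial constraints, the classical rule of adding all violated local maximizers has a polynomial bound on an interval but not on a square. The rule of adding the most violated index has none even on an interval.

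Two questions remain open.

(i) Our bounds do not include the cost of Step 3. On an interval with piecewise polynomial data, all three rules reduce to univariate root finding. In higher dimension, the sampling in Rule R may be harder than the global maximization in Step 2, and it would be useful to identify classes of constraints for which it is cheap.

(ii) Example 1 settles the dependence of Theorem 3.3 on $n$ for rules based on violation sets, but not the dependence on $m$ and $\ln\kappa$. We do not know whether one of the two logarithmic factors can be removed.
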